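\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\ii}{\mathrm i}

\begin{document}

\begin{center}
{\large\bf A short error analysis of the Legendre and Sinc kernel schemes\\ for nonparametric regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- We give short proofs of the two main theorems of Bousselmi, Dupuy and Karoui, which bound the $L^2$ error of the empirical projection estimators built on the Legendre and Sinc kernels. The original proofs quote a concentration inequality, two estimates for Legendre expansions and a lower bound for the eigenvalues of the Sinc kernel operator. Here, each of these is proved or replaced in a few lines. The main simplification is the bound $1-\lambda_k(c)\leq(\pi(k+r)/(2c))^{2r}$, valid for all integers $k,r\geq0$, which we obtain from Plancherel's equality and the max-min principle. It also improves the error bound for the Sinc kernel.

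\section{Introduction}

In nonparametric regression, an unknown real function $f$ has to be learned from noisy samples
\begin{equation}\label{model}
Y_i=f(X_i)+\eta_i,\qquad 1\leq i\leq n.
\end{equation}
Throughout, $f$ is bounded on $I=[-1,1]$ and the inputs $X_i$ are independent and uniform on $I$. The errors $\eta_i$ are i.i.d., centered and independent of the inputs. Bousselmi, Dupuy and Karoui \cite{BDK} studied the estimators
\[
\widehat f_{N,n}(x)=\frac2n\sum_{i=1}^nY_iK_N(X_i,x),\qquad
\widehat f_{c,n}(x)=\frac2n\sum_{i=1}^nY_iK_c(X_i,x),
\]
associated with the Legendre and Sinc kernels
\[
K_N(x,y)=\sum_{k=0}^N\widetilde P_k(x)\widetilde P_k(y),\qquad
K_c(x,y)=\frac{\sin(c(x-y))}{\pi(x-y)}.
\]
Here the $\widetilde P_k$ are the orthonormal Legendre polynomials, $N\geq1$ and $c>0$.

Their main results \cite[Theorems 1 and 2]{BDK} bound the $L^2(I)$ error, with probability at least $1-\delta$, by an explicit multiple of $\sqrt{\log(2/\delta)/n}$ plus a bias term. For the Legendre kernel, the bias term is
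\begin{equation}\label{oldL}
c_1N^{-s}\|f\|_{H^s}\qquad\mbox{or}\qquad
c_2\Big(\frac{ec}{2N+2}\Big)^{N+2}\|\widetilde f\|_{L^2(\R)},
\end{equation}
according as $f$ lies in a Sobolev space or has a $c$-bandlimited extension $\widetilde f$. For the Sinc kernel, with $c\geq6$ and $f$ in a weighted Sobolev space, it is
\begin{equation}\label{oldS}
\frac7{\sqrt6}\Big(\frac{e^2}6\Big)^{-[c/3]}\|f\|_{L^2(I)}
+\Big[\frac c3\Big]^{-s}\|f\|_{\widetilde H^s}.
\end{equation}

Most of the work behind these theorems is done in four quoted results. The first is the concentration inequality of Pinelis \cite{Pinelis}. The second is the Sobolev estimate for Legendre expansions, see \cite{CQ}. The third is the bandlimited estimate of Jaming, Karoui and Spektor \cite{JKS}, who bound each Legendre coefficient through Bessel functions and sum the tail. The fourth is the eigenvalue bound of Bonami, Jaming and Karoui \cite[Theorem 3.2]{BJK}. It uses bandlimited projections of Hermite functions, and requires a bound on the zeros of the Hermite polynomials and tail estimates in both time and frequency. Two more lemmas and a Gamma function inequality lead from there to \eqref{oldS}. Kulikov later extended the range of such eigenvalue bounds by means of the Bargmann transform and disk packings \cite{K1}, and found their sharp order \cite{K2}; see also \cite{KDL}.

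Our purpose is to prove both theorems without quoting any of these results. The new ingredient concerns the Sinc kernel. We use trigonometric polynomials that vanish to high order at $\pm1$ as test functions. One chain of inequalities shows that all of them have small Fourier tails, so no special function has to be estimated and no series has to be summed. This replaces the coefficient of $\|f\|_{L^2(I)}$ in \eqref{oldS} by the smaller number $(\pi/4)^{[c/3]}$, and it also gives the main theorem of \cite{K1}. The other steps use classical ideas. Both terms in \eqref{oldL} come from one application of Chebyshev interpolation, and the stochastic error of both estimators comes from one convexity argument.

Two points in the statements of \cite{BDK} have to be made precise. First, the constants there involve $\varepsilon=\max_i|\eta_i|$, which the proofs treat as deterministic. We work under either of the following hypotheses:
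\begin{itemize}
\item[(A)] $\varepsilon$ is a constant such that $\max_i|\eta_i|\leq\varepsilon$ almost surely;
\item[(B)] the law of the $\eta_i$ is symmetric, and $\varepsilon$ is the random variable $\max_i|\eta_i|$.
\end{itemize}
Hypothesis (A) is the setting of the original proofs, and (B) covers Gaussian noise. Second, we obtain $c_2=c^{-1/2}$, so that $c_2=1$ is admissible for all $c\geq1$. Remark \ref{rem:nec} shows that the theorems fail for a random $\varepsilon$ and arbitrary centered noise, and that the order $c^{-1/2}$ cannot be improved as $c\to0$.

Section \ref{sec:prelim} fixes the notation and lists the textbook facts that we use. Section \ref{sec:main} contains the proofs, first for the Legendre kernel and then for the Sinc kernel.

\section{Mathematical preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(I)$, and $[x]$ for the integer part of $x$. The Fourier transform is $\F g(\omega)=\int_\R g(x)e^{-\ii\omega x}dx$, where a function given only on $I$ is extended by zero. The space $\mathcal B_c$ consists of the functions of $L^2(\R)$ whose Fourier transform vanishes outside $[-c,c]$. For a kernel $K$, we set
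\[
T_Kg(x)=\int_IK(x,y)g(y)\,dy,\qquad \kappa(K)=\sup_{x\in I}\|K(x,\cdot)\|.
\]

\subsection{Legendre polynomials and Sobolev spaces}

The operator $\pi_N=T_{K_N}$ is the orthogonal projection onto the polynomials of degree at most $N$. The classical inequality $\widetilde P_k(x)^2\leq k+\frac12$ on $I$ gives
\begin{equation}\label{kappaN}
\kappa(K_N)^2\leq\sum_{k=0}^N\Big(k+\frac12\Big)=\frac{(N+1)^2}2.
\end{equation}
Let $g\in C^m(I)$ be real, and let $p$ be the polynomial of degree less than $m$ that interpolates $g$ at the zeros of the monic polynomial $2^{1-m}\cos(m\arccos x)$. Cauchy's remainder formula \cite[Chapter III]{Davis} gives
\begin{equation}\label{interp}
\|g-p\|_\infty\leq\frac{2^{1-m}}{m!}\|g^{(m)}\|_\infty.
\end{equation}

For $s>0$, the Sobolev space $H^s(I)$ can be defined by interpolation, by difference quotients or by restriction from $\R$, with equivalent norms \cite[Chapter 3, Appendices A and B]{McLean}. We use the last description: there is a constant $E_s$ such that every real $f\in H^s(I)$ has a real extension $F$ with
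\begin{equation}\label{ext}
\frac1{2\pi}\int_\R(1+\omega^2)^s|\F F(\omega)|^2d\omega\leq E_s^2\|f\|_{H^s}^2.
\end{equation}

\subsection{The Sinc kernel and its integral operator}

Let $\Q_c=T_{K_c}$. Since $K_c(x,y)=\frac1{2\pi}\int_{-c}^ce^{\ii\omega(x-y)}d\omega$, the theorems of Plancherel and Fubini give
\begin{equation}\label{form}
\kappa(K_c)^2\leq\frac c\pi,\qquad
\langle\Q_cg,g\rangle=\frac1{2\pi}\int_{-c}^c|\F g(\omega)|^2d\omega\leq\|g\|^2.
\end{equation}
The integral is positive for $g\neq0$, because $\F g$ is entire. Hence the compact self-adjoint operator $\Q_c$ has eigenvalues $1\geq\lambda_0(c)\geq\lambda_1(c)\geq\cdots>0$ and a corresponding orthonormal basis of eigenfunctions $\psi_{k,c}$. These are the prolate spheroidal wave functions \cite{SP}. As in \cite{BDK}, the space $\widetilde H^s(I)$ is defined by the norm
\[
\|f\|_{\widetilde H^s}^2=\sum_{k\geq0}(1+k^2)^s|\langle f,\psi_{k,c}\rangle|^2.
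\]
We use the max-min principle in the following form: if $\langle\Q_cg,g\rangle\geq\mu\|g\|^2$ on a complex subspace of dimension $k+1$, then $\lambda_k(c)\geq\mu$.

\section{Error analysis of the empirical projection operators}\label{sec:main}

We begin with the stochastic error. The next lemma is due to Pinelis \cite{Pinelis}. The proof combines his use of $\cosh$ with Hoeffding's chord argument \cite{Hoeffding}, and we claim no novelty for it.

\begin{lemma}\label{lem:conc}
Let $\xi_1,\ldots,\xi_n$ be independent centered random vectors in a real separable Hilbert space, with $\|\xi_i\|\leq C$, and let $S$ be their sum. For $0<\delta<1$, we have $\|S\|/n\leq C\sqrt{2\log(2/\delta)/n}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The function $\phi(u)=\cosh\sqrt u=\sum_{j\geq0}u^j/(2j)!$ is increasing and convex on $[0,\infty)$. Let $x$ be a vector of norm $a$, and let $\xi$ be centered with $\|\xi\|\leq b$. The variable $U=a^2+b^2+2\langle x,\xi\rangle$ is at least $\|x+\xi\|^2$. It lies in $[(a-b)^2,(a+b)^2]$, and its mean is the midpoint of this interval. Bounding $\phi$ by its chord, we get
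\[
\E\cosh\|x+\xi\|\leq\E\phi(U)\leq\frac{\cosh(a-b)+\cosh(a+b)}2
=\cosh a\cosh b\leq e^{b^2/2}\cosh\|x\|.
\]
By independence and induction, $\E\cosh\|tS\|\leq e^{nt^2C^2/2}$ for $t>0$. We may assume $C>0$. Markov's inequality with $t=v/C^2$ then gives $\mathbb P(\|S\|>nv)\leq2e^{-nv^2/(2C^2)}$ for every $v>0$, which is the claim.
\end{proof}

This reduces both theorems to a bound on the bias.

\begin{lemma}\label{lem:red}
Let $K$ be $K_N$ or $K_c$, and let $\widehat f=\frac2n\sum_{i=1}^nY_iK(X_i,\cdot)$. Then $\E\widehat f(x)=T_Kf(x)$ for $x\in I$. Under (A) or (B), for $0<\delta<1$, we have with probability at least $1-\delta$
\begin{equation}\label{red}
\|f-\widehat f\|\leq
\Big(2\sqrt2\,\kappa(K)(\|f\|_\infty+\varepsilon)+\sqrt2\,\|f\|\Big)
\sqrt{\frac{\log(2/\delta)}n}+\|f-T_Kf\|.
\end{equation}
\end{lemma}

\begin{proof}
The density of $X_i$ is $1/2$, and $\eta_i$ is centered and independent of $X_i$. So $\E\big(2Y_iK(X_i,x)\big)=T_Kf(x)$. Thus $\widehat f-T_Kf$ is the average of the independent centered vectors $\xi_i=2Y_iK(X_i,\cdot)-T_Kf$. Since $T_K$ is a contraction,
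\[
\|\xi_i\|\leq2\kappa(K)(\|f\|_\infty+\varepsilon)+\|f\|.
\]
Under (A), Lemma \ref{lem:conc} and the triangle inequality give \eqref{red}. Under (B), condition on $|\eta_1|,\ldots,|\eta_n|$. Then $\varepsilon$ is a constant, and the $\xi_i$ remain independent and, by symmetry, centered. So \eqref{red} holds with conditional probability at least $1-\delta$, and we take the expectation.
\end{proof}

We can now treat the Legendre kernel. The following is \cite[Theorem 1]{BDK}, with an explicit $c_2$ and without the condition $N\geq ec/2$.

\begin{theorem}\label{thm:L}
Assume (A) or (B). Let $N\geq1$, $0<\delta<1$ and
\[
M_{f,N}=2(N+1)(\|f\|_\infty+\varepsilon)+\sqrt2\,\|f\|.
\]
Then $\E\widehat f_{N,n}(x)=\pi_Nf(x)$ for $x\in I$, and each of the following bounds holds with probability at least $1-\delta$.
\begin{itemize}
\item If $f\in H^s(I)$ with $s>0$, then, for a constant $c_1$ depending only on $s$,
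\begin{equation}\label{L1}
\|f-\widehat f_{N,n}\|\leq M_{f,N}\sqrt{\frac{\log(2/\delta)}n}+c_1N^{-s}\|f\|_{H^s}.
\end{equation}
\item If $f$ has an extension $\widetilde f\in\mathcal B_c$ with $c>0$, then, for $c_2=c^{-1/2}$,
\begin{equation}\label{L2}
\|f-\widehat f_{N,n}\|\leq M_{f,N}\sqrt{\frac{\log(2/\delta)}n}
+c_2\Big(\frac{ec}{2N+2}\Big)^{N+2}\|\widetilde f\|_{L^2(\R)}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:red} and \eqref{kappaN}, it only remains to bound $\|f-\pi_Nf\|$. Put $m=N+1$ and let $g\in\mathcal B_c$ be real. Fourier inversion and the Cauchy--Schwarz inequality give
\[
\|g^{(m)}\|_\infty\leq\frac1{2\pi}\int_{-c}^c|\omega|^m|\F g(\omega)|\,d\omega
\leq\frac{c^{m+1/2}}{\sqrt{2\pi m}}\|g\|_{L^2(\R)}.
\]
For the polynomial $p$ of \eqref{interp}, we have $\|g-\pi_Ng\|\leq\|g-p\|\leq\sqrt2\,\|g-p\|_\infty$. Using $m!\geq\sqrt{2\pi m}\,(m/e)^m$ and then $2\sqrt2\leq\pi e$, we obtain
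\begin{equation}\label{band}
\|g-\pi_Ng\|\leq\frac{\sqrt{2c}}{\pi m}\Big(\frac{ec}{2m}\Big)^m\|g\|_{L^2(\R)}
\leq\frac1{\sqrt c}\Big(\frac{ec}{2m}\Big)^{m+1}\|g\|_{L^2(\R)}.
\end{equation}
Taking $g=\operatorname{Re}\widetilde f$ proves \eqref{L2}.

For \eqref{L1}, we cut off the high frequencies, as in \cite[Theorem 3.3]{JKS}. Take $F$ as in \eqref{ext}, choose $c=m/e$, and define the real function $g\in\mathcal B_c$ by $\F g=\mathbf 1_{[-c,c]}\F F$. By \eqref{ext},
\[
\|g\|_{L^2(\R)}\leq E_s\|f\|_{H^s},\qquad
\|F-g\|_{L^2(\R)}\leq c^{-s}E_s\|f\|_{H^s}.
\]
Since $ec/(2m)=1/2$ and $c^{-1/2}\leq2$, inequality \eqref{band} yields
\[
\|f-\pi_Nf\|\leq\|f-g\|+\|g-\pi_Ng\|\leq\big(e^sN^{-s}+2^{-N}\big)E_s\|f\|_{H^s}.
\]
This proves \eqref{L1} with $c_1=E_s\big(e^s+\sup_{j\geq1}j^s2^{-j}\big)$.
\end{proof}

For the Sinc kernel, the bias is governed by the numbers $1-\lambda_k(c)$. The next lemma is the only estimate that we need.

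\begin{lemma}\label{lem:eig}
For every $c>0$ and all integers $k,r\geq0$,
\[
1-\lambda_k(c)\leq\Big(\frac{\pi(k+r)}{2c}\Big)^{2r}.
\]
\end{lemma}

\begin{proof}
Consider the $(k+1)$-dimensional space of functions
\[
g(x)=\cos^r\Big(\frac{\pi x}2\Big)\sum_{j=0}^ka_je^{\ii\pi(j-k/2)x},
\qquad x\in I,\quad a_j\in\mathbb C.
\]
Put $\Omega=\pi(k+r)/2$. Expanding the power of the cosine shows that $g$ is a linear combination of the exponentials $e^{\ii(\pi j-\Omega)x}$, $0\leq j\leq k+r$. These are orthogonal on $I$ and their frequencies lie in $[-\Omega,\Omega]$. Hence $\|g^{(r)}\|\leq\Omega^r\|g\|$.

The derivatives of $g$ of order less than $r$ vanish at $\pm1$, so integration by parts on $I$ gives $\F(g^{(r)})(\omega)=(\ii\omega)^r\F g(\omega)$. By \eqref{form} and Plancherel's equality,
\[
\|g\|^2-\langle\Q_cg,g\rangle=\frac1{2\pi}\int_{|\omega|>c}|\F g(\omega)|^2d\omega
\leq\frac{\|g^{(r)}\|^2}{c^{2r}}\leq\Big(\frac\Omega c\Big)^{2r}\|g\|^2.
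\]
The max-min principle finishes the proof.
\end{proof}

Since $\pi/4<0.8<6/e^2$ and $7/\sqrt6>1$, the bias term in the next theorem is at most \eqref{oldS}. The theorem therefore contains \cite[Theorem 2]{BDK}.

\begin{theorem}\label{thm:S}
Assume (A) or (B). Let $c\geq3$, $s>0$, $0<\delta<1$, $f\in\widetilde H^s(I)$ and
\[
M_{f,c}=\sqrt{\frac{2c}\pi}\big(2\|f\|_\infty+2\varepsilon+\sqrt2\,\|f\|\big).
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{S}
\|f-\widehat f_{c,n}\|\leq M_{f,c}\sqrt{\frac{\log(2/\delta)}n}
+\Big(\frac\pi4\Big)^{[c/3]}\|f\|+\Big[\frac c3\Big]^{-s}\|f\|_{\widetilde H^s}.
\end{equation}
\end{theorem}

\begin{proof}
Put $m=[c/3]$ and $r=\lceil m/2\rceil$. For $k<m$, we have $k+r\leq3m/2\leq c/2$, so Lemma \ref{lem:eig} gives $1-\lambda_k(c)\leq(\pi/4)^{2r}\leq(\pi/4)^m$. For $k\geq m$, we have $(1-\lambda_k(c))^2\leq1\leq m^{-2s}(1+k^2)^s$. Therefore
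\[
\|f-\Q_cf\|^2=\sum_{k\geq0}(1-\lambda_k(c))^2|\langle f,\psi_{k,c}\rangle|^2
\leq\Big(\frac\pi4\Big)^{2m}\|f\|^2+m^{-2s}\|f\|_{\widetilde H^s}^2.
\]
Take square roots and apply Lemma \ref{lem:red}. The constant in \eqref{red} is at most $M_{f,c}$, because $\kappa(K_c)\leq\sqrt{c/\pi}$ and $2c/\pi\geq1$.
\end{proof}

\begin{remark}
Testing the max-min principle on an explicit subspace is also the method of \cite{BJK,K1,K2}, and powers of the cosine are classical windows in signal processing \cite{Harris}. In \cite{BJK,K1,K2}, the test functions are estimated one at a time, and their linear combinations are then controlled through exact or approximate (bi)orthogonality. In Lemma \ref{lem:eig}, Bernstein's inequality $\|g^{(r)}\|\leq\Omega^r\|g\|$ handles the whole subspace at once. For $0<\theta<1$, the choice $r=[\theta c/\pi]$ gives
\[
1-\lambda_k(c)\leq\Big(1-\frac\theta2\Big)^{2[\theta c/\pi]},
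\qquad 0\leq k\leq(1-\theta)\frac{2c}\pi,
\]
which is an explicit form of \cite[Theorem 1.4]{K1}. The lemma is weaker than the bound of \cite{BJK} for fixed $k$ and large $c$, and it does not reach the sharp order of \cite{K2} when $k$ approaches $2c/\pi$.
\end{remark}

\begin{remark}\label{rem:nec}
The two clarifications made in the introduction are necessary.

(i) For arbitrary centered noise, $\varepsilon$ cannot be the random maximum. Fix the kernel $K$, and take $f=0$ and $\delta=1/2$. Let $\eta_i$ equal $1-4n$ with probability $1/(4n)$, and $1$ otherwise. With probability at least $3/4$, all the $\eta_i$ equal $1$. On this event, the right-hand sides of \eqref{L1}, \eqref{L2} and \eqref{S} are $O(n^{-1/2})$, and the estimator equals $\frac2n\sum_iK(X_i,\cdot)$. By Lemma \ref{lem:red}, this average tends in probability to $T_K1\neq0$. So for large $n$, the bounds fail with probability greater than $\delta$.

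(ii) The constant $c_2$ cannot stay bounded as $c\to0$. Take $N=1$, no noise, and $\widetilde f(x)=\sin(cx)/(\sqrt c\,x)$, so that $\|\widetilde f\|_{L^2(\R)}=\sqrt\pi$. On $I$, we have $f(x)=\sqrt c\,(1-c^2x^2/6+O(c^4))$. Hence
\[
\|f-\widehat f_{1,n}\|\geq\|f-\pi_1f\|\geq\gamma c^{5/2}
\]
for small $c$, with an absolute constant $\gamma>0$. Letting $n\to\infty$ in \eqref{L2} gives $\gamma c^{5/2}\leq c_2\sqrt\pi\,(ec/4)^3$. Thus $c_2$ is at least a constant multiple of $c^{-1/2}$.
\end{remark}

\end{document}
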